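# A Direct Proof of the Ascent Property of Stiefel's Exchange in Transformed Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunham showed that Stiefel's exchange strictly increases the deviation in Chebyshev approximation by functions $w(x)\,\phi(L(A,x))$, where $L$ is linear in $n$ parameters and $\phi$ is an order function. A short proof is given which uses only linear algebra and the continuity and monotonicity of $\phi$. It is assumed that $w$ has no zero on the current $n+1$ points, that the Chebyshev set condition holds there, and that a best approximation exists there. No best approximation on the new set is needed. Dunham's theorem on termination of the ascent method on finite sets follows, under his hypotheses.

---

Let $\psi_1,\dots,\psi_n$, $w$, $g$ be continuous real functions on a compact Hausdorff space $W$, and let $\phi$ be a continuous map from the reals to the extended reals. For $A\in\mathbb R^n$ put

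$$\Phi(x)=(\psi_1(x),\dots,\psi_n(x)),\qquad L(A,x)=A\cdot\Phi(x),\qquad F(A,x)=w(x)\,\phi(L(A,x)),$$

with $F(A,x)=0$ where $w(x)=0$. The function to be approximated is $f=wg$. The *deviation* on a subset $Y$ of $W$ is

$$\rho(Y)=\inf_A\ \sup_{x\in Y}|f(x)-F(A,x)|,$$

and a parameter attaining the infimum is *best* on $Y$. As in [3], we suppose throughout that $\rho(W)<\infty$.

This problem was studied by Dunham [2, 3]. The main result of [3], Theorem 6, states that Stiefel's exchange [5] increases $\rho$ when $\phi$ is an order function, under Chebyshev set and existence hypotheses. Its proof, modeled on Cheney [1, p. 47], takes a best approximation on the new set and compares it with the old one. It draws on the characterization and uniqueness theory of transformed approximation, the exchange theorem, and the theorem on linear inequalities. I know of no other proof for general $\phi$. When $\phi$ is the identity there is a short classical argument, which writes the new deviation as a weighted mean of the old errors; see [5] and, for a recent version, [6, Theorem 3.4]. That formula depends on linearity.

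The proof below bounds the error of every approximant on the new set at once. It needs no analysis of a second best approximation, and it quotes no result of approximation theory or convexity.

## Preliminaries

DEFINITION (Dunham). The map $\phi$ is an *order function* if it is monotone on the line and strictly monotone on the set where its values are finite.

Replacing $\phi(y)$ by $\phi(-y)$ and $\Phi$ by $-\Phi$ changes neither $F$ nor the exchange described below. We therefore take order functions to be increasing.

Write $S(W)$ for the set on which $w\ne0$. The $\psi_k$ form a *Chebyshev set* on $X$ if the vectors $\Phi(x)$ at any $n$ distinct points of $X$ are linearly independent.

Fix an order function $\phi$, a parameter $A$, and points $x_0,\dots,x_{n+1}$ of $S(W)$. Let $\sigma_i=\pm1$ be the sign of $g(x_i)-\phi(L(A,x_i))$, either sign being allowed if this is zero. Define

$$v_i=\sigma_i\Phi(x_i),\qquad R_i(t)=\sigma_i\,|w(x_i)|\,\bigl[g(x_i)-\phi(L(A,x_i)-\sigma_i t)\bigr].$$

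Each $R_i$ is an increasing order function of $t$. Substitution gives, for all $C\in\mathbb R^n$,

$$R_i(0)=|f(x_i)-F(A,x_i)|,\qquad |R_i(v_i\cdot C)|=|f(x_i)-F(A-C,x_i)|. \tag{1}$$

## Stiefel's Exchange

Let the $\psi_k$ form a Chebyshev set on $X=\{x_0,\dots,x_n\}$, and let $A$ be best on $X$. Since any $n$ of $v_0,\dots,v_n$ form a basis, we can write

$$\sum_{i=0}^n\lambda_iv_i=0,\qquad v_{n+1}=\sum_{i=0}^n\mu_iv_i,$$

with $\lambda_0=1$ and every $\lambda_i\neq0$. Stiefel's exchange [1, pp. 45–46] selects an index $j\le n$ maximizing $\mu_j/\lambda_j$ and replaces $x_j$ by $x_{n+1}$. If $\rho(X)=0$, the signs on $X$ are not determined, and we allow any $j\le n$.

THEOREM 1. *Let $\phi$ be an order function, and let $\{\psi_1,\dots,\psi_n\}$ be a Chebyshev set on the $n+1$ point subset $X=\{x_0,\dots,x_n\}$ of $S(W)$. Suppose that $A$ is best on $X$ and that*

$$|f(x_{n+1})-F(A,x_{n+1})|>\rho(X).$$

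*Then the set $Y$ obtained by Stiefel's exchange satisfies $\rho(Y)>\rho(X)$.*

*Proof.* The error at $x_{n+1}$ is positive, so $x_{n+1}\in S(W)$ and the notation above applies. Write $\rho=\rho(X)$, and suppose first that $\rho>0$. We claim that

$$R_i(0)=\rho\quad\text{and}\quad\lambda_i>0,\qquad i=0,\dots,n. \tag{2}$$

As $C$ varies, $(v_0\cdot C,\dots,v_n\cdot C)$ fills the hyperplane $\sum\lambda_it_i=0$, since the $v_i$ have rank $n$. If (2) fails, this hyperplane contains a point with $t_i<0$ whenever $R_i(0)=\rho$. Indeed, if some $R_k(0)<\rho$, set the other coordinates equal to $-1$ and solve for $t_k$. If the $\lambda_i$ have both signs, the equation has a solution with every $t_i$ negative. In either case, continuity and strict monotonicity give $|R_i(\varepsilon t_i)|<\rho$ for all $i\le n$ and small $\varepsilon>0$. By (1), the corresponding parameter $A-\varepsilon C$ is better than $A$ on $X$. This contradiction proves (2).

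Let $I=\{0,\dots,n\}\setminus\{j\}$. By (2) and the choice of $j$,

$$v_{n+1}=-\sum_{i\in I}\theta_iv_i,\qquad \theta_i=\lambda_i\Bigl(\frac{\mu_j}{\lambda_j}-\frac{\mu_i}{\lambda_i}\Bigr)\ge0. \tag{3}$$

Put $s=\sum_{i\in I}\theta_i$ and let $\varepsilon>0$. For any $C$, either $v_i\cdot C\ge\varepsilon$ for some $i\in I$, or else (3) gives $v_{n+1}\cdot C\ge-s\varepsilon$. Since the $R_i$ increase, (1) yields

$$\rho(Y)\ \ge\ \min\Bigl\{\min_{i\in I}R_i(\varepsilon),\ R_{n+1}(-s\varepsilon)\Bigr\}. \tag{4}$$

For $i\in I$ we have $R_i(\varepsilon)>R_i(0)=\rho$. Also $R_{n+1}(0)>\rho$, so by continuity $R_{n+1}(-s\varepsilon)>\rho$ for small $\varepsilon$, even if $R_{n+1}(0)$ is infinite. Hence $\rho(Y)>\rho$.

If $\rho=0$, then $R_i(0)=\rho$ for $i\le n$, and these $\sigma_i$ are at our disposal. Given any $j$, expand $v_{n+1}$ in the basis $\{\Phi(x_i):i\in I\}$ and choose the signs so that $v_{n+1}=-\sum_{i\in I}\theta_iv_i$ with all $\theta_i\ge0$. The preceding paragraph then applies unchanged. ∎

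*Remark 1.* Theorem 1 contains [3, Theorem 6], for which $X\subset S(W)$ is a standing assumption of the section. That theorem further requires the Chebyshev set condition on $X\cup\{x_{n+1}\}$ and a best approximation on each of its $n+1$ point subsets.

The exchange enters Dunham's proof through the property that $0$ is in the convex hull of $\{v_i:0\le i\le n+1,\ i\ne j\}$. Any $j$ with this property is covered here as well. The $v_i$, $i\in I$, are independent, so the coefficient of $v_{n+1}$ in the convex combination is positive, and division by it gives a relation of the form (3).

*Remark 2.* The ingredients are classical. The proof of (2) is the usual perturbation argument for a best approximation, and (3) is the computation behind the exchange theorem [1, p. 45]. Inequality (4) is a bound of de la Vallée Poussin's type [7]; strict bounds of this type are used for linear exchange in [4, Chaps. 7, 8]. What is added here is the use of the functions $R_i$ with a margin $\varepsilon$, which gives strict increase without linearity and without attainment of $\rho(Y)$.

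EXAMPLE. The infimum $\rho(Y)$ need not be attained. Let $W=\{x_0,x_1,x_2\}$, $n=1$, $w=\psi_1=1$, and $\phi=\exp$, so that the approximants are the positive constants. Let $f$ take the values $1,3,-4$. The constant $2$ is best on $X=\{x_0,x_1\}$, with $\rho(X)=1$, and the exchange gives $Y=\{x_1,x_2\}$. A constant $c>0$ has error $4+c$ on $Y$. Thus $\rho(Y)=4$, and no approximant is best on $Y$.

## The Ascent Method

The ascent method of [3] starts from an $n+1$ point subset $X$ of $S(W)$. It finds $A$ best on $X$ and a point $y\in W$ at which the error of $A$ is largest. If that error equals $\rho(X)$, it stops. Otherwise it replaces $X$ by an $n+1$ point subset of $X\cup\{y\}$ with larger deviation, and repeats. The following is [3, Theorem 5].

THEOREM 2. *Let $W$ be finite, let $\phi$ be an order function, and let $\{\psi_1,\dots,\psi_n\}$ be a Chebyshev set on $S(W)$. Suppose that each $n+1$ point subset of $S(W)$ has a best approximation. Then from any starting set the ascent method can be carried out, and it stops after finitely many steps at the unique best parameter on $W$.*

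*Proof.* If the method does not stop, then $y\in S(W)$ and Theorem 1 supplies a set with larger deviation. No set can recur, so the method stops. At that stage the error of $A$ on $W$ is $\rho(X)\le\rho(W)$. Hence $A$ is best on $W$, and $\rho(X)=\rho(W)$.

Let $A-C$ also be best on $W$. By (1), $|R_i(v_i\cdot C)|\le\rho(X)$ for $i\le n$. If $\rho(X)=0$, strict monotonicity gives $v_i\cdot C=0$ for all these $i$. If $\rho(X)>0$, we use (2), whose proof did not involve $x_{n+1}$. It gives $v_i\cdot C\le0$, and then $\sum\lambda_i\,v_i\cdot C=0$ with all $\lambda_i>0$ again forces $v_i\cdot C=0$. Since $v_0,\dots,v_n$ span $\mathbb R^n$, we have $C=0$. ∎

## References

1. E. W. CHENEY, "Introduction to Approximation Theory," McGraw-Hill, New York, 1966.
2. C. B. DUNHAM, Transformed linear Chebyshev approximation, *Aequationes Math.* **12** (1975), 6–11.
3. C. B. DUNHAM, Computation of transformed linear Chebyshev approximations, *J. Approximation Theory* **24** (1978), 161–168.
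4. M. J. D. POWELL, "Approximation Theory and Methods," Cambridge Univ. Press, Cambridge, 1981.
5. E. STIEFEL, Über diskrete und lineare Tschebyscheff-Approximationen, *Numer. Math.* **1** (1959), 1–28.
6. N. SUKHORUKOVA AND J. UGON, A generalisation of de la Vallée-Poussin procedure to multivariate approximations, arXiv:1708.09125, 2017.
7. CH.-J. DE LA VALLÉE POUSSIN, Sur la méthode de l'approximation minimum, *Ann. Soc. Sci. Bruxelles* **35** (1911), 1–16.
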